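# Beating Static Thresholds in the Prophet Secretary Problem for Every $k\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prophet secretary problem, independent non-negative values with known distributions arrive in uniformly random order, and at most $k$ of them can be accepted. Arnosti and Ma showed that a static threshold earns a fraction $\gamma_k=1-e^{-k}k^k/k!$ of the expected offline optimum. No static threshold guarantees more, and no online policy guarantees more against the LP relaxation.

We improve on $\gamma_k$ for every $k\ge2$ by letting the threshold change over time. Thresholds that are fixed in advance and ignore applicants' identities guarantee $\frac1k\mathbb E[\min(\mathrm{Pois}(k+\frac16),k)]\ge\gamma_k+\frac1{16k}$. For two items, this raises the guarantee from $0.729$ to $0.761$. Thresholds that may also depend on the remaining supply remove at least $1/20$ of the loss $1-\gamma_k$ for every $k\ge2$, and our bound on this share tends to $1/10$ as $k$ grows. We do not claim that these guarantees are tight. We also prove the conjecture of Arnosti and Ma that a static threshold with stockout probability $\mathbb P(\mathrm{Pois}(k)\ge k)$ guarantees $\gamma_k$.

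## 1. Introduction

There are $k$ identical items and $n>k$ applicants. Applicant $i$ has a value $V_i\ge0$, drawn independently from a known distribution with finite mean. Applicants appear in uniformly random order. A decision-maker sees each value as it appears and must decide on the spot whether to give that applicant an item. The *performance* of a policy is the expected total value that it accepts. The benchmark is the *prophet's value*, which is the expected total of the $k$ largest values.

**The static threshold barrier.** Let $\mathrm{Pois}(\Lambda)$ denote a Poisson variable with mean $\Lambda$, and define
$$\delta_k=e^{-k}\frac{k^k}{k!},\qquad \gamma_k=1-\delta_k=\frac1k\,\mathbb E[\min(\mathrm{Pois}(k),k)].$$
Arnosti and Ma (2023) proved that a single threshold guarantees $\gamma_k$ times the prophet's value, and that this is the best guarantee for a single threshold. Their proof compares to the LP relaxation, in which the supply constraint only has to hold on average. Against that benchmark no online policy can guarantee more than $\gamma_k$ (see Yan 2011). An improvement therefore needs both a different policy and an analysis that works with the prophet's value itself.

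**Key question and contributions.** For $k=1$, a long line of work has passed $\gamma_1=1-1/e$. For $k\ge2$ and arbitrary distributions, $\gamma_k$ is the best published guarantee that we know of. We show that it can be beaten for every $k\ge2$, by explicit amounts, with thresholds that do not depend on who the applicant is.

**Terminology.** We give the applicants independent uniform arrival times in $[0,1]$. This does not change the problem, since the decision-maker can draw $n$ such times beforehand and assign them to the arrivals in increasing order. As in Arnosti and Ma (2023), a threshold includes a tie-breaking probability. An applicant who passes the current threshold is *eligible*, and is accepted if an item remains. A *threshold schedule* is a policy whose threshold is a function of time alone. In particular, it does not react to the values it has seen.

### 1.1. A Better Guarantee from Threshold Schedules

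Our first result replaces the Poisson mean $k$ in the formula for $\gamma_k$ by $k+\frac16$.

**Theorem 1.** *For every $k\ge2$ and every instance, there is a threshold schedule whose performance is at least $\beta_k$ times the prophet's value, where*
$$\beta_k=\frac1k\,\mathbb E\big[\min\big(\mathrm{Pois}(k+\tfrac16),k\big)\big]\ \ge\ \gamma_k+\frac1{16k}.$$

| $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\gamma_k$ (Arnosti and Ma) | 0.7293 | 0.7759 | 0.8046 | 0.8245 | 0.8748 |
| $\beta_k$ (Theorem 1) | **0.7613** | **0.7984** | **0.8220** | **0.8387** | **0.8823** |

*Table 1. Guarantees for small $k$, rounded down.*

The schedule imitates a Poisson stream of eligible applicants that is slow at first and fast later. This keeps items available longer for rare high values. The risk is that the fast phase fills the supply with low values. We control this risk by showing that if the prophet usually finds $k$ values above some level, then values above that level can support most of the fast phase.

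### 1.2. Thresholds Based on Remaining Supply

The loss $\delta_k$ has order $1/\sqrt k$, while the gain in Theorem 1 has order $1/k$. For large $k$, no threshold schedule gains much more.

**Proposition 1.** *As $k\to\infty$, the best guarantee achievable by threshold schedules is at most $\gamma_k+O(\sqrt{\log k}/k)$, even for identically distributed values.*

Allowing the threshold to respond to the remaining supply removes a constant share of the loss.

**Theorem 2.** *For every $k\ge2$ and every instance, there is a policy whose threshold depends only on the time and the number of remaining items, and whose performance is at least $\gamma_k+c_k(1-\gamma_k)$ times the prophet's value, where*
$$c_k=\max\Big\{\frac1{20},\ \frac1{10}-\frac{\delta_k}2\Big\}.$$

### 1.3. Static Thresholds Based on the Stockout Probability

The *stockout probability* of a static threshold is the probability that at least $k$ applicants are eligible. One of the lemmas behind Theorem 1 also settles the conjecture in Section 5.2 of Arnosti and Ma (2023).

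**Theorem 3.** *For every $k\ge1$ and every instance, a static threshold with stockout probability $\mathbb P(\mathrm{Pois}(k)\ge k)$ has performance at least $\gamma_k$ times the prophet's value.*

### 1.4. Roadmap

Section 2 discusses earlier work. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, and Section 6 describes what remains open. The proofs of the lemmas and of Proposition 1 are in the appendices.

## 2. Literature Review

### 2.1. Comparison to Existing Results

**A single item.** Esfandiari et al. (2017) introduced the prophet secretary problem and obtained $1-1/e$. Ehsani et al. (2018) matched this with a static threshold. Azar et al. (2018) were the first to pass $1-1/e$, and later guarantees include $0.669$ (Correa et al. 2021) and $0.688$ (Chen et al. 2025). Among recent preprints, Feng et al. (2026) obtain $0.6902$ with one time-dependent threshold, and T. Jiang et al. (2026) obtain $0.7221$ with applicant-specific thresholds. Singhal (2026) identifies the optimal constant as $0.7226\ldots$. All of these results are for $k=1$.

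**Several items.** Guarantees above $\gamma_k$ are known under additional assumptions. Beyhaghi et al. (2021) obtain them for small $k$ when the decision-maker chooses the order. For identically distributed values, J. Jiang et al. (2023) and Brustle et al. (2024) study the optimal guarantee through linear programs and differential equations, with numerical bounds for small $k$. Kong and Murthy (2026) give asymptotic results for a fixed common distribution as $n\to\infty$. Our results hold in random order, for arbitrary distributions and every $n$.

### 2.2. Origins of the Techniques

We compare to the prophet separately at each value level, as Correa et al. (2021) do for one item. They also use time-dependent thresholds and exploit the fact that an applicant does not compete with itself. The two risks that we balance, unused items and early stockout, are those identified by Arnosti and Ma (2023).

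Lemma 1 is a standard consequence of relative log-concavity (Whitt 1985, Yu 2010). Lemma 2 uses the concavity of multilinear extensions along non-negative directions (Calinescu et al. 2011). The thresholds in Lemma 5 come from the dynamic program for Poisson arrivals, as in Gallego and van Ryzin (1994). We analyze them by splitting value into revenue and surplus, as in Ehsani et al. (2018). The proof of Theorem 2 also uses one inequality of Arnosti and Ma, stated as (8) below.

## 3. Proof of Theorem 1

For $\mathbf p\in[0,1]^n$, let $D_{\mathbf p}$ be a sum of independent Bernoulli variables with means $p_i$, and let $D^{-i}_{\mathbf p}$ omit the $i$th term. Define
$$B(\mathbf p)=\mathbb E[\min(D_{\mathbf p},k)],\qquad w_i(\mathbf p)=\frac{\partial B}{\partial p_i}=\mathbb P(D^{-i}_{\mathbf p}<k).$$
Each $w_i$ is non-increasing in $\mathbf p$.

Every threshold has a vector of eligibility probabilities, and any two such vectors are ordered coordinatewise. For a level $v\ge0$, let $p_i(v)=\mathbb P(V_i>v)$ and $x(v)=\sum_ip_i(v)$. Given a policy, let $S(v)$ be the expected number of accepted values above $v$. Then
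$$\text{performance}=\int_0^\infty S(v)\,dv,\qquad\text{prophet's value}=\int_0^\infty B(\mathbf p(v))\,dv.\tag{1}$$

For the Poisson distribution, write
$$G(\Lambda)=\mathbb P(\mathrm{Pois}(\Lambda)\ge k),\quad H(\Lambda)=\mathbb P(\mathrm{Pois}(\Lambda)>k),\quad M(\Lambda)=\mathbb E[\min(\mathrm{Pois}(\Lambda),k)].$$
These satisfy $M'=1-G$, $H'=G-H$ and $G'=(k/\Lambda)H'$.

We abbreviate $\delta_k$ to $\delta$. It decreases in $k$, and Stirling's formula gives $\delta\le1/\sqrt{2\pi k}$. Ramanujan's sequence $\theta_k$, defined by $G(k)=\frac12+\theta_k\delta_k$, is known to decrease to $\frac13$ (see Alm 2003). Since $\theta_1=e/2-1<0.36$, we have
$$\tfrac12+\tfrac13\delta\le G(k)\le\tfrac12+0.36\,\delta.\tag{2}$$

### 3.1. Two Facts about Bernoulli Sums

The first fact lets us compare every instance to a Poisson instance.

**Lemma 1.** *For every $\mathbf Q\in[0,1]^n$ and $\Lambda>0$, the sign of $\mathbb P(D_{\mathbf Q}\le j)-\mathbb P(\mathrm{Pois}(\Lambda)\le j)$ is non-decreasing in $j\ge0$. If moreover $B(\mathbf Q)=M(\Lambda)$, then*
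$$\mathbb P(D_{\mathbf Q}\ge k)\le G(\Lambda)\qquad\text{and}\qquad\mathbb P(D_{\mathbf Q}>k)\le H(\Lambda).$$

The second fact is where we use the prophet's value in place of the LP relaxation. In its application, $\mathbf Q$ describes the eligible applicants so far, and the left side is the rate at which values above a given level could be accepted.

**Lemma 2.** *For all $\mathbf p,\mathbf Q\in[0,1]^n$,*
$$\sum_ip_iw_i(\mathbf Q)\ \ge\ B(\mathbf p)-k\,\mathbb P(D_{\mathbf Q}>k)-\sum_i(Q_i-p_i)^+w_i(\mathbf Q).$$

### 3.2. Constructing the Schedule

We first specify the Poisson stream to be imitated. Let $t_0=0.44$ and $e_k(\Lambda)=\sum_{j=0}^k\Lambda^j/j!$. For $t\in[t_0,1]$, define $\Lambda(t)>0$ by
$$e_k(\Lambda(t))=e^{-k(1-t)}\,e_k(k+\tfrac16).\tag{3}$$
For $t\le t_0$, set $\Lambda(t)=\lambda_0t$, where $\lambda_0=\Lambda(t_0)/t_0$. Differentiating (3) gives
$$\Lambda'(t)=k\,\frac{1-H(\Lambda(t))}{1-G(\Lambda(t))}\ \ge\ k\qquad\text{for }t>t_0.$$

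**Lemma 3.** *For $k\ge2$, the function $\Lambda$ is well defined, $0<\lambda_0\le k$, and*
$$\int_0^1\big(1-G(\Lambda(t))\big)\,dt\ \ge\ \beta_k.$$

For a threshold schedule, let $q_i(t)$ be the probability that applicant $i$ is eligible when arriving at time $t$, and let $Q_i(t)=\int_0^tq_i(s)\,ds$. The number of eligible applicants by time $t$ is distributed as $D_{\mathbf Q(t)}$.

**Lemma 4.** *For $k\ge2$ and every instance, there is a threshold schedule with $B(\mathbf Q(t))=M(\Lambda(t))$ for all $t\in[0,1]$.*

We use this schedule. Write $w_i(t)=w_i(\mathbf Q(t))$, and evaluate $G$ and $H$ at $\Lambda(t)$. An eligible applicant $i$ who arrives at time $t$ is accepted with probability $w_i(t)$. The overall acceptance rate is therefore
$$\sigma(t):=\sum_iq_i(t)w_i(t)=\Lambda'(t)(1-G)=\begin{cases}\lambda_0(1-G),&t<t_0,\\ k(1-H),&t>t_0,\end{cases}\tag{4}$$
and $\int_0^1\sigma(t)\,dt=M(k+\frac16)=k\beta_k$.

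### 3.3. Completing the Proof

We start with the lower bound on $\beta_k$. For $\Lambda\ge k$ we have $G'(\Lambda)\le\delta$, so (2) gives
$$k(\beta_k-\gamma_k)=\int_k^{k+1/6}(1-G(\Lambda))\,d\Lambda\ \ge\ \tfrac16\big(\tfrac12-0.45\,\delta\big).\tag{5}$$
Because $\delta\le\delta_2<0.271$, this is at least $1/16$. In particular, $\beta_k>0.76$ for all $k\ge2$.

Fix a level $v$, and write $\mathbf p=\mathbf p(v)$ and $b=B(\mathbf p)$. By (1), it suffices to show that $S(v)\ge\beta_kb$. Let $C(t)=\sum_ip_iw_i(t)$. Since $\mathbf p$ and $\mathbf q(t)$ are ordered,
$$S(v)=\int_0^1\sum_i\min(p_i,q_i(t))\,w_i(t)\,dt=\int_0^1\min(C(t),\sigma(t))\,dt.$$
Lemma 1 gives $w_i(t)\ge\mathbb P(D_{\mathbf Q(t)}<k)\ge1-G$. As $\sum_ip_i\ge b$, it follows that
$$C(t)\ge b\,(1-G).\tag{6}$$

**Case 1: $b\le\lambda_0$.** Then $\Lambda'(t)\ge b$ at all times, so $\sigma(t)\ge b(1-G)$. Together with (6) and Lemma 3, this gives $S(v)\ge\beta_kb$.

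**Case 2: $b>\lambda_0$.** Let $\Delta(t)$ be the expected number of values at most $v$ that are accepted by time $t$:
$$\Delta(t)=\int_0^t(\sigma(s)-C(s))^+ds=\int_0^t\sum_i(q_i(s)-p_i)^+w_i(s)\,ds.$$
By (4) and (6), $\Delta(t_0)=0$. Each $w_i(s)$ is non-increasing in $s$, and $\int_0^t(q_i(s)-p_i)^+ds\ge(Q_i(t)-p_i)^+$. Hence
$$\Delta(t)\ge\sum_i(Q_i(t)-p_i)^+w_i(t).$$
For $t>t_0$, Lemmas 1 and 2 now give
$$C(t)\ge b-kH-\Delta(t)=\sigma(t)-(k-b)-\Delta(t).$$
Thus $\Delta'\le(k-b)+\Delta$ on $(t_0,1)$. By Grönwall's inequality,
$$\Delta(1)\le(e^{0.56}-1)(k-b)\le0.76\,(k-b)\le\beta_k(k-b).$$
We conclude that $S(v)=k\beta_k-\Delta(1)\ge\beta_kb$. ∎

## 4. Proof of Theorem 2

For $2\le k\le14$, Theorem 1 is enough. In this range $\delta>0.1$, so $c_k=1/20$. By (5), we need $(0.3k+0.45)\delta\le\frac12$. The left side is at most $(0.3k+0.45)/\sqrt{2\pi k}$, which increases for $k\ge2$ and is below $0.496$ at $k=14$.

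From now on let $k\ge15$, so that $\delta\le0.1031$. We use the better of two policies. The first does well at levels where $x(v)$ is close to $k$, and the second does well at the other levels.

### 4.1. A Static Threshold

Following Arnosti and Ma, let $\mathsf{AR}(d)=\min(1,\frac k{d+1})$. Under a static threshold with eligibility vector $\mathbf q$, an eligible applicant $i$ is accepted with probability $a_i=\mathbb E[\mathsf{AR}(D^{-i}_{\mathbf q})]$. For any $k$ and any static threshold, we therefore have
$$S(v)=\sum_i\min(p_i(v),q_i)\,a_i,\qquad\sum_iq_ia_i=B(\mathbf q),\qquad\mathbb E[\mathsf{AR}(D_{\mathbf q})]\le a_i\le1.\tag{7}$$
Choose the threshold with $\sum_iq_i=k$. In the proof of their Theorem 3, Arnosti and Ma (2023, Section 4) show that
$$\mathbb E[\mathsf{AR}(D_{\mathbf q})]\ge\gamma_k\quad\text{whenever }k\ge5\text{ and }\textstyle\sum_iq_i=k.\tag{8}$$

Fix $v$, and write $\mathbf p=\mathbf p(v)$ and $x=x(v)$. By (7) and (8), $S(v)\ge\gamma_k\min(x,k)$, while $B(\mathbf p)\le\min(x,k)$. There is also a bound that is better near $x=k$. If $\mathbf p\ge\mathbf q$, then $S(v)=B(\mathbf q)\ge B(\mathbf p)-(x-k)$. If $\mathbf p\le\mathbf q$, then $S(v)\ge B(\mathbf q)-(k-x)\ge B(\mathbf p)-(k-x)$. Altogether,
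$$S(v)\ge B(\mathbf p)-\rho(x),\qquad\text{where }\rho(x)=\min\{\delta x,\ \delta k,\ |x-k|\}.\tag{9}$$
The function $\rho$ is piecewise linear, with breakpoints at $\lambda_-=k/(1+\delta)$, at $k$, and at $\lambda_+=k(1+\delta)$.

### 4.2. A Threshold That Tracks Supply

The second policy is compared to a Poisson stream whose rate is adjusted within $[\lambda_-,\lambda_+]$ so as to steer total demand toward $k$. For $X\sim\mathrm{Pois}(k)$, define
$$s_-=\mathbb E\big[(1+\delta)^{X-k}\,\mathbf 1(X<k)\big],\qquad s_+=\mathbb E\big[(1+\delta)^{k-X}\,\mathbf 1(X>k)\big],\qquad z=s_-+s_++\delta.$$

**Lemma 5.** *For every instance, there is a policy whose threshold depends only on the time and the number of remaining items, and whose performance is at least $\int_0^\infty A(x(v))\,dv$, where*
$$A(x)=\frac{s_-}z\min(x,\lambda_+)+\frac{(1+\delta)s_+}z\min(x,\lambda_-).$$

**Lemma 6.** *For $k\ge15$, we have $\min(s_-,s_+)\ge0.372-0.625\,\delta$ and $z\ge0.744+0.06\,\delta$.*

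### 4.3. Completing the Proof

Let $\Gamma=1-(1-c_k)\delta$. Average the two performances, with weight $\frac13$ on the static threshold and weight $\frac23$ on the policy of Lemma 5. By (1) and (9), it suffices to show that at every level,
$$\tfrac13\big(B(\mathbf p)-\rho(x)\big)+\tfrac23A(x)\ge\Gamma\,B(\mathbf p).$$
Since $\Gamma\ge\frac13$ and $B(\mathbf p)\le\min(x,k)$, we may replace $B(\mathbf p)$ by $\min(x,k)$ on both sides. Both sides are then piecewise linear in $x$, equal to zero at $x=0$, and constant beyond $\lambda_+$. Only the three breakpoints need to be checked. At these points,
$$\frac{A(\lambda_-)}{\lambda_-}=1-\delta\,\frac{1-s_+}z,\qquad\frac{A(k)}k=1-\frac\delta z,\qquad\frac{A(\lambda_+)}k=1-\delta\,\frac{1-s_-}z.$$
The three conditions are therefore
$$\frac13+\frac23\cdot\frac{1-s_\pm}z\le1-c_k\qquad\text{and}\qquad\frac2{3z}\le1-c_k.$$
By Lemma 6,
$$\frac{1-s_\pm}z\le\frac{0.628+0.625\,\delta}{0.744+0.06\,\delta}\le0.8441+0.773\,\delta,\qquad\frac2{3z}\le0.8961.$$
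Each of the three left sides is thus at most $0.8961+0.516\,\delta$. For $\delta\le0.1031$, this is at most $\min\{0.95,\ 0.9+\delta/2\}=1-c_k$. ∎

## 5. Proof of Theorem 3

Let $\mathbf q$ be the eligibility vector of the threshold, and let $d_j=\mathbb P(D_{\mathbf q}\le j)-\mathbb P(\mathrm{Pois}(k)\le j)$. By assumption, $d_{k-1}=0$. Lemma 1 then gives $d_j\le0$ for $j\le k-1$, and $d_j\ge0$ for $j\ge k-1$. Hence
$$B(\mathbf q)=k\gamma_k-\sum_{j=0}^{k-1}d_j\ge k\gamma_k.$$
Next, $\mathsf{AR}(d)=\sum_{j\ge k-1}\frac{k\,\mathbf 1(d\le j)}{(j+1)(j+2)}$, and $\mathbb E[\mathsf{AR}(\mathrm{Pois}(k))]=1-G(k)+H(k)=\gamma_k$. Hence
$$\mathbb E[\mathsf{AR}(D_{\mathbf q})]=\gamma_k+\sum_{j\ge k-1}\frac{k\,d_j}{(j+1)(j+2)}\ge\gamma_k.$$
By (7), $S(v)\ge k\gamma_k$ when $\mathbf p(v)\ge\mathbf q$, and $S(v)\ge\gamma_kx(v)$ when $\mathbf p(v)\le\mathbf q$. In both cases $S(v)\ge\gamma_kB(\mathbf p(v))$, and (1) completes the proof. ∎

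## 6. Discussion

The schedule in Theorem 1 keeps several practical features of a static threshold. It can be announced in advance, and it applies one rule to everyone who arrives at a given time. It is defined through eligibility probabilities alone, so its decisions do not change when all values undergo the same strictly increasing transformation. The policy in Lemma 5 does use the magnitudes of the values.

**Open questions.** We chose the constants in Theorems 1 and 2 to keep the calculations short, and we expect that both can be improved. We do not determine the optimal guarantee for any $k\ge2$. For threshold schedules, Theorem 1 and Proposition 1 determine the best gain over $\gamma_k$ only up to a factor of order $\sqrt{\log k}$.

## Appendix A. Proofs for Theorem 1

### A.1. Proof of Lemma 1

Let $f_j=\mathbb P(D_{\mathbf Q}=j)$, $\pi_j=\mathbb P(\mathrm{Pois}(\Lambda)=j)$ and $d_j=\sum_{m\le j}(f_m-\pi_m)$. The support of $f$ is a finite interval. Its generating polynomial $\prod_i(1-Q_i+Q_iy)$ has only real roots, so Newton's inequalities imply that $j!f_j$ is log-concave. Then $f_j/\pi_j$ is also log-concave. Consequently $\{j:f_j\ge\pi_j\}$ is an interval $\{j_1,\dots,j_2\}$, which is non-empty because both sequences sum to one.

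For $j<j_1$ we have $d_j<0$. For $j\ge j_2$ we have $d_j=\sum_{m>j}(\pi_m-f_m)>0$. From $j_1$ to $j_2$, the sequence $d_j$ is non-decreasing. This proves the first claim.

If $B(\mathbf Q)=M(\Lambda)$, then $\sum_{j<k}d_j=0$. The first claim forces $d_{k-1}\ge0$ and $d_k\ge0$, which is the second claim. ∎

### A.2. Proof of Lemma 2

Let $p_i'=\max(p_i,Q_i)=p_i+(Q_i-p_i)^+$. The function $B$ is non-decreasing and its partial derivatives are non-increasing, so
$$B(\mathbf p)\le B(\mathbf p')\le B(\mathbf Q)+\sum_i(p_i'-Q_i)w_i(\mathbf Q).$$
Also,
$$\sum_iQ_iw_i(\mathbf Q)=\mathbb E[D_{\mathbf Q}\mathbf 1(D_{\mathbf Q}\le k)]=B(\mathbf Q)-k\,\mathbb P(D_{\mathbf Q}>k).$$
Substituting the second display into the first gives the claim. ∎

### A.3. Proof of Lemma 3

Let $\Lambda_0=\Lambda(t_0)$ and $\Lambda_1=k+\frac16$. Write $G_0,H_0$ and $G_1,H_1$ for the values of $G,H$ at these two points.

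Since $H(k)=G(k)-\delta$ and $H'\le\delta$, (2) gives $H_1<\frac12$. Because $e_k(\Lambda)=e^\Lambda(1-H(\Lambda))$, the right side of (3) exceeds $e^{kt}/2>1$. So (3) has a unique positive solution. Taking logarithms in (3) at $t_0$ gives
$$h:=kt_0-\Lambda_0=\log\frac{1-H_0}{1-H_1}-\frac16=\int_{\Lambda_0}^{\Lambda_1}\frac{H'}{1-H}\,d\Lambda-\frac16.\tag{10}$$

Let $a$ be the integral in the lemma, and let
$$\bar G=\frac1{\Lambda_0}\int_0^{\Lambda_0}G\,d\Lambda=G_0-\frac{kH_0}{\Lambda_0}.$$
We have $k\beta_k=\int_0^1\Lambda'(t)(1-G)\,dt$. Splitting at $t_0$ and then using (10),
$$k(a-\beta_k)=h(1-\bar G)-\int_{\Lambda_0}^{\Lambda_1}\frac{(1-G)H'}{1-H}\,d\Lambda=\int_{\Lambda_0}^{\Lambda_1}\frac{GH'}{1-H}\,d\Lambda-\frac16-h\bar G.$$

Let $\kappa=k/(k+1)$. Comparing the Poisson series term by term gives $H\le\Lambda G/(k+1)$, so $G'/G\le\kappa H'/H$. Therefore $G\ge G_1(H/H_1)^\kappa$ on $(0,\Lambda_1]$, and
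$$\int_0^{\Lambda_1}\frac{GH'}{1-H}\,d\Lambda\ \ge\ G_1\int_0^{H_1}\frac{(s/H_1)^\kappa}{1-s}\,ds=G_1\sum_{m\ge1}\frac{H_1^m}{m+\kappa}=:J.$$
The part of the left integral over $[0,\Lambda_0]$ is at most $G_0H_0/(1-H_0)$. It remains to check that $\Lambda_0\le0.44k$ and
$$J-\eta\ge\frac16,\qquad\text{where }\eta=\frac{G_0H_0}{1-H_0}+h\bar G.$$

**Case 1: $2\le k\le7$.** Direct evaluation gives Table 2. In every row, $\Lambda_0<0.44k$ and $J-\eta\ge0.169$.

| $k$ | $G_1$ | $H_1$ | $\Lambda_0$ | $G_0$ | $H_0$ | $J\ge$ | $\eta\le$ |
|---|---|---|---|---|---|---|---|
| 2 | 0.6372 | 0.3683 | 0.6119 | 0.1258 | 0.0243 | 0.185 | 0.016 |
| 3 | 0.6131 | 0.3901 | 1.0122 | 0.0826 | 0.0197 | 0.184 | 0.010 |
| 4 | 0.5984 | 0.4037 | 1.4251 | 0.0566 | 0.0153 | 0.184 | 0.006 |
| 5 | 0.5882 | 0.4133 | 1.8452 | 0.0398 | 0.0116 | 0.184 | 0.004 |
| 6 | 0.5807 | 0.4204 | 2.2700 | 0.0284 | 0.0088 | 0.184 | 0.003 |
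| 7 | 0.5748 | 0.4261 | 2.6980 | 0.0205 | 0.0066 | 0.184 | 0.002 |

*Table 2. The last two columns are bounds. The other entries are rounded to four decimals.*

**Case 2: $k\ge8$.** Here $\delta\le0.1411$. On $[k,k+\frac16]$ we have $H'\ge\delta e^{-1/(72k)}\ge0.998\,\delta$ and $G'\ge0.97\,\delta$. By (2),
$$G_1\ge\tfrac12+0.49\,\delta,\qquad H_1\ge\tfrac12-0.501\,\delta\ge0.429,\qquad G_1H_1\ge0.244.$$
Hence $J\ge0.244\sum_{m=1}^5 0.429^{m-1}/(m+1)>0.173$.

For $0<\Lambda\le0.44k$, we have $\mathbb P(\mathrm{Pois}(\Lambda)=k)\le\delta\,(0.44\,e^{0.56})^k\le0.0175$. Each later Poisson probability is at most $\Lambda/(k+1)\le0.44$ times the previous one. Summing the resulting series gives
$$G(\Lambda)\le0.032,\qquad H(\Lambda)\le0.014,\qquad\frac1\Lambda\int_0^\Lambda G=\frac{\mathbb E[(\mathrm{Pois}(\Lambda)-k)^+]}\Lambda\le\frac{0.0175}{0.56^2\,(k+1)}\le0.0063.$$
In particular, $1-H(0.44k)>e^{1/6}(1-H_1)$. By (3), this says that $e_k(0.44k)>e_k(\Lambda_0)$, so $\Lambda_0<0.44k$. By (10), $h\le\log2-\frac16<0.53$. It follows that $\eta<0.004$, and so $J-\eta>0.169$. ∎

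### A.4. Proof of Lemma 4

With tie-breaking, every $y\in[0,n]$ is the expected number of eligible applicants under some threshold (possibly $+\infty$ when $y=0$). Let $\boldsymbol\phi(y)$ be the corresponding eligibility vector. Its coordinates are non-decreasing and sum to $y$, so they are continuous.

For $\mathbf Q\in[0,1)^n$, we have $B(\mathbf Q)<k$ and every $w_i(\mathbf Q)>0$. Let $L=L(\mathbf Q)=M^{-1}(B(\mathbf Q))$. Define the target rate $\hat\sigma(t,\mathbf Q)$ to be $\lambda_0(1-G(L))$ for $t<t_0$, and $k(1-H(L))$ for $t\ge t_0$. Lemma 2 with $\mathbf p=(1,\dots,1)$ and Lemma 1 give
$$\sum_iw_i(\mathbf Q)\ge k(1-H(L))\ge\hat\sigma(t,\mathbf Q),$$
where the last step uses $\lambda_0\le k$. (At $\mathbf Q=\mathbf 0$ the first step reads $n\ge k$.)

The map $y\mapsto\sum_i\phi_i(y)w_i(\mathbf Q)$ increases strictly from $0$ to $\sum_iw_i(\mathbf Q)$. It therefore equals $\hat\sigma(t,\mathbf Q)$ at a unique point $y(t,\mathbf Q)$, which is continuous in $\mathbf Q$. Consider the equation
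$$\mathbf Q'(t)=\boldsymbol\phi\big(y(t,\mathbf Q(t))\big),\qquad\mathbf Q(0)=\mathbf 0.$$
Since $0\le Q_i'\le1$, any solution stays in $[0,t]^n$. Peano's theorem thus gives a solution on $[0,t_0]$ and then on $[t_0,1)$, and it extends continuously to $t=1$.

At time $t$, the schedule uses the threshold indexed by $y(t,\mathbf Q(t))$. Along the solution, $\frac d{dt}B(\mathbf Q(t))=\hat\sigma(t,\mathbf Q(t))$. So in each of the two phases, $L(\mathbf Q(t))$ solves the same smooth differential equation as $\Lambda(t)$. Both start at zero, so they coincide. ∎

## Appendix B. Proofs for Theorem 2

### B.1. Proof of Lemma 5

**The policy.** Let $u_i(\tau)=\mathbb E[(V_i-\tau)^+]$ and $U=\sum_iu_i$. The function $U$ is non-negative, non-increasing and Lipschitz. Set $W_j\equiv0$ for $j\ge k$. For $0\le j<k$, define $W_j$ and $\tau_j$ by
$$-W_j'(t)=U(\tau_j(t)),\qquad W_j(1)=0,\qquad\tau_j=W_j-W_{j+1}.$$
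When $j<k$ items have been allocated, the policy accepts an arrival at time $t$ if its value exceeds $\tau_j(t)$. We set $\tau_k=\infty$ and $u_i(\infty)=0$.

We claim that $0\le\tau_0\le\dots\le\tau_{k-1}$. View the $\tau_j$ as functions of $s=1-t$. They start at zero and satisfy $d\tau_j/ds=U(\tau_j)-U(\tau_{j+1})$. In particular, $\tau_{k-1}$ is non-decreasing. Suppose that $\tau_{j+1}$ is non-decreasing. The difference $\tau_j-\tau_{j+1}$ has non-positive derivative wherever it is positive, so it never becomes positive. Then $d\tau_j/ds\ge0$, and the claim follows by downward induction.

**Its performance is at least $W_0(0)$.** Let $N_t$ be the number of acceptances before time $t$. Split each accepted value into the threshold it faced (revenue) and the remainder (surplus). Following $W_{N_t}(t)$ along a sample path gives
$$\text{revenue}=W_0(0)-\int_0^1U(\tau_{N_t}(t))\,dt.$$
Let $N_t^{-i}$ be the number of acceptances when the policy is run without applicant $i$. The two counts move in unit steps, and they treat any other applicant alike when they are equal. Hence $N^{-i}_t\le N_t$. The process $N^{-i}$ is independent of the value and arrival time of $i$, so
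$$\mathbb E[\text{surplus}]=\sum_i\int_0^1\mathbb E\big[u_i(\tau_{N_t^{-i}}(t))\big]dt\ \ge\ \int_0^1\mathbb E\big[U(\tau_{N_t}(t))\big]dt.$$
Adding expected revenue and expected surplus gives at least $W_0(0)$.

**A lower bound on $W_0(0)$.** Let $R(\lambda)=\int_0^\infty\min(x(v),\lambda)\,dv$, which is concave. For $\tau\ge0$ we have $U(\tau)=\int_\tau^\infty x(v)\,dv$, and so $U(\tau)+\lambda\tau\ge R(\lambda)$.

Let $g(m)=(1+\delta)^{-|m-k|}$, so that $\mathbb E[g(X)]=z$. Take a Poisson process of rate $k$ on $[0,1]$, and reweight each path with $m$ points by $g(m)/z$. The resulting process $Z$ (a Doob transform) is a birth process. Its rate at time $t$ in state $j$ is
$$r_j(t)=k\,\frac{\mathbb E[g(j+1+\mathrm{Pois}(k(1-t)))]}{\mathbb E[g(j+\mathrm{Pois}(k(1-t)))]}=\mathbb E[\lambda(Z_1)\mid Z_t=j].$$
Here $\lambda(m)=k\,g(m+1)/g(m)$, which equals $\lambda_+$ for $m<k$ and $\lambda_-$ for $m\ge k$.

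Apply Dynkin's formula to $W_{Z_t}(t)$, and then Jensen's inequality to $R$:
$$\begin{aligned}W_0(0)&=\mathbb E\int_0^1\mathbf 1(Z_t<k)\big[U(\tau_{Z_t}(t))+r_{Z_t}(t)\,\tau_{Z_t}(t)\big]dt\\&\ge\mathbb E\int_0^1\mathbf 1(Z_t<k)\,R(r_{Z_t}(t))\,dt\ \ge\ \mathbb E\Big[R(\lambda(Z_1))\int_0^1\mathbf 1(Z_t<k)\,dt\Big].\end{aligned}$$
Given $Z_1=m$, the points of $Z$ are independent and uniform, so the last integral has conditional mean $\mathsf{AR}(m)$. Thus $W_0(0)\ge\mathbb E[R(\lambda(Z_1))\,\mathsf{AR}(Z_1)]$.

In this expectation, the coefficient of $R(\lambda_+)$ is $\mathbb P(Z_1<k)=s_-/z$. Since $(m+1)\,\mathbb P(Z_1=m+1)=\lambda(m)\,\mathbb P(Z_1=m)$, the coefficient of $R(\lambda_-)$ is
$$\sum_{m\ge k}\frac k{m+1}\,\mathbb P(Z_1=m)=\frac k{\lambda_-}\,\mathbb P(Z_1>k)=\frac{(1+\delta)s_+}z.$$
Therefore $W_0(0)\ge\int_0^\infty A(x(v))\,dv$. ∎

### B.2. Proof of Lemma 6

Let $P=G(k)$, $Y_+=(X-k)^+$ and $Y_-=(k-X)^+$. The Poisson identity $\mathbb E[(X-k)f(X)]=k\,\mathbb E[f(X+1)-f(X)]$ gives
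$$\begin{aligned}\mathbb E[Y_+]&=k\delta,&\mathbb E[Y_+^2]&=kP,&\mathbb E[Y_+^3]&=2k^2\delta+kP,\\\mathbb E[Y_-]&=k\delta,&\mathbb E[Y_-^2]&=k(1-P),&\mathbb E[Y_-^3]&=2k^2\delta-k(1-P).\end{aligned}$$
By Taylor's theorem, for $y\ge0$,
$$(1+\delta)^{-y}\ge1-\delta y+\tfrac{\delta^2}2y(y+1)-\tfrac{\delta^3}6y(y+1)(y+2).$$
Write $\omega=k\delta^2$, and take expectations on the events $Y_+>0$ and $Y_->0$:
$$\begin{aligned}s_+&\ge P-\delta-\omega+\tfrac\omega2(P+\delta)-\tfrac{\omega^2}3-\tfrac{\omega\delta}3(2P+\delta),\\s_-&\ge1-P-\omega+\tfrac\omega2(1-P+\delta)-\tfrac{\omega^2}3-\tfrac{\omega\delta}3(1-P+\delta).\end{aligned}$$
Both right sides decrease in $\omega$, and $\omega\le1/(2\pi)<0.1592$. By (2) and $\delta\le0.1031$, we also have $2P+\delta\le1.2$ and $1-P+\delta\le0.6$. Hence
$$s_+\ge1.0796\,P-0.1677-0.9841\,\delta,\qquad s_-\ge1.0796\,(1-P)-0.1677+0.0477\,\delta.$$
Adding these bounds to $\delta$ gives $z\ge0.744+0.06\,\delta$. Applying (2) to each bound gives $s_\pm\ge0.372-0.625\,\delta$. ∎

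## Appendix C. Proof of Proposition 1

We modify Example 1 of Arnosti and Ma (2023) by limiting the number of ordinary applicants. Let $x=k+2\sqrt{k\log k}$ and $c=(1-G(k))/G(k)$. Each value equals $cxn$ with probability $1/n^2$, equals $1$ with probability $x/n$, and is $0$ otherwise. We fix $k$ and let $n\to\infty$. The prophet's value tends to $cx+M(x)\ge(cx+k)\,G(x)$.

Take any schedule and condition on the arrival times. Let $N_j$ count the eligible applicants of value $1$ among the first $j$ arrivals. Its increments are independent Bernoulli variables with means at most $x/n$, so
$$\mathbb E[(N_n-k)^+]\le\frac xn\sum_{j=1}^n\mathbb P(N_{j-1}\ge k).$$
A high value in position $j$ can be accepted only if $N_{j-1}<k$. The performance is therefore at most
$$\mathbb E[\min(N_n,k)]+\frac{cx}n\sum_{j=1}^n\mathbb P(N_{j-1}<k)\ \le\ cx+(1+c)\,\mathbb E[\min(N_n,k)]-c\,\mathbb E[N_n].$$
By Le Cam's theorem, $\mathbb E[\min(N_n,k)]\le M(\mathbb E[N_n])+2kx^2/n$. The function $(1+c)M(\Lambda)-c\Lambda$ is concave, and our choice of $c$ makes it stationary at $\Lambda=k$. So, up to an error that vanishes uniformly over schedules, the performance is at most
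$$cx+k-(1+c)k\delta\le(cx+k)(1-\delta k/x).$$
For large $k$ we have $x\le2k$, and the Chernoff bound gives $1-G(x)\le e^{-(x-k)^2/(2x)}\le1/k$. The guarantee of threshold schedules is thus at most
$$\frac{1-\delta k/x}{1-1/k}=\gamma_k+O\big(\sqrt{\log k}/k\big).\qquad∎$$
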